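\documentclass[a4paper,12pt]{scrartcl}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Which Population Paradoxes Does Quota Force?\\ An Asymptotically Unbiased Variant of Frege's Apportionment Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlob Frege's election system gives rise to an apportionment method that is house monotone and shows little bias in simulations, but violates lower quota. By reweighting Frege's scores, we obtain an explicit deterministic method, for any number of parties with positive vote counts, that satisfies quota and house monotonicity and is asymptotically unbiased.
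By the theorem of Balinski and Young, such a method cannot avoid all population paradoxes. We prove that ours avoids, even across house sizes, all those in which the third parties whose votes change are at least as large as the two parties concerned. The corresponding guarantees for small and for intermediate third parties are incompatible with quota already for six parties.
Moreover, at a given house size, no party ever loses a seat when votes are transferred to it.
\end{abstract}

\section{Introduction}

Around 1918, Gottlob Frege drafted an election law whose guiding thought was that no vote should be lost \citep{frege}. Unsuccessful candidates would keep their votes for the next election, and the winner would pay for the seat with some of his. Frege expected that citizens would then have every reason to go to the polls. A century later, \citet{hll} analysed the proposal mathematically. They observed that, with a constant cost of winning and a fixed electorate, it becomes a way of dividing the seats of a parliament among parties, which they named \emph{Frege's apportionment method}.

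Their comparison with the established methods ends in a trade-off. The largest remainder method satisfies \emph{quota}: every party gets its exact share of the seats, rounded up or down. It is also unbiased, but it is not \emph{house monotone}, as a party may lose a seat when the parliament grows. The Sainte-Lagu\"e method is house monotone and unbiased, but violates quota. The quota method of \citet{by75} satisfies both axioms, but strongly favours large parties. Frege's method comes close on all three counts, yet it may give a party less than its share rounded down. In this paper we show that a change in the way Frege's scores are compared removes the trade-off, and that it does considerably more.

\subsection{Quota and the population paradox}

One desideratum is known to be out of reach. In a \emph{population paradox}, a party whose vote count has not fallen loses seats, while a party whose vote count has not risen gains seats. The central impossibility theorem of the field says that every method satisfying quota is subject to this paradox \citep{by82}.

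The theorem does not say \emph{which} paradoxes one has to accept. Some involve no third party at all. We will see that under Frege's method, and also under the quota method, a party can lose a seat merely because more of its supporters turn out. Such votes are worse than lost. Other paradoxes are brought about by changes in the votes of third parties, which may be larger than the two parties concerned, smaller than both, or in between. We ask which of these three types of paradox are forced by quota.

\subsection{Contributions of this paper}

In Section~\ref{sec:formulation} we define the \emph{weighted Frege method}. It applies to any number of parties with positive vote counts, depends only on the vote shares, and treats all parties alike except for a fixed order that breaks ties. In Section~\ref{sec:prop} we show that it minimizes a quadratic measure of disproportionality, and deduce that it satisfies quota and house monotonicity (Theorem~\ref{thm:quota}).

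Section~\ref{sec:mono} contains our main result. The weighted Frege method admits no population paradox, even between different house sizes, in which all third parties whose votes change are at least as large as the two parties concerned (Theorem~\ref{thm:large}). In contrast, with six parties every method satisfying quota admits a paradox of each of the other two types (Proposition~\ref{prop:other}). Thus exactly one of the three types can be excluded in general. The method also has a second monotonicity property: at a given house size, a party does not lose a seat if its vote share rises and no other share does (Theorem~\ref{thm:transfer}). Hence supporters of a party cannot win it more seats by abstaining or by voting for other parties.

In Section~\ref{sec:bias} we prove that the method is asymptotically unbiased (Theorem~\ref{thm:bias}). If the vote shares are drawn from a distribution with a density, the bias statistic of \citet{hll} converges to its ideal value of $50\%$ as the house grows.

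All these results concern apportionment, that is, a fixed electorate in Frege's setting. Their scope is discussed in Section~\ref{sec:disc}. The proofs are collected in the appendix.

\subsection{Related work}

House-monotone methods satisfying quota were first constructed by \citet{by75}, and were characterized by \citet{still} and \citet{by79}. \citet{gpp} obtain a lottery over such methods that is exactly proportional in expectation, and \citet{cembrano} describe all these lotteries by network flows. These results compare different house sizes for the same votes. They give no guarantee when the votes change.

\citet{gpp} also prove the Balinski--Young theorem for five parties without any symmetry assumption, and \citet{varshney} proves a version across house sizes for four parties. We use the definition of a population paradox found in these two papers, and our examples for Proposition~\ref{prop:other} are modelled on those of \citet{gpp}. \citet{cembrano} circumvent the impossibility by letting the number of seats deviate from the house size, whereas we keep it exact.

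Frege's method coincides with the greedy algorithm for the chairman assignment problem \citep{tijdeman,coppersmith}. \citet{cjo} study it as a dynamical system, including its asymptotic bias. They show that, even for fixed votes, one of $m$ parties can fall short of its share by almost $\frac12+\dots+\frac1m$ seats.

Our proofs build on three known ideas. The largest remainder and Sainte-Lagu\"e methods both minimize a sum of squares \citep[see][]{pukelsheim}. Our objective is a laminar convex function, and Lemmas~\ref{lem:lists} and~\ref{lem:exchange} are instances of standard facts about such functions \citep{murota}. Finally, the analysis of bias through equidistribution follows \citet{janson} and \citet{pukelsheim}.

\section{Mathematical Formulation of the Weighted Frege Method}\label{sec:formulation}

An \emph{apportionment problem} for $m\ge2$ parties consists of positive real vote counts $v=(v_1,\dots,v_m)$ and a house size $k\ge1$. The \emph{share} of party $j$ is $p_j=v_j/(v_1+\dots+v_m)$. An \emph{apportionment method} returns for every problem a vector $a$ of non-negative integers with sum $k$. We write $e_j$ for the $j$th unit vector and use capital letters for partial sums. Thus $P_j=p_1+\dots+p_j$ and $P_0=0$, and likewise $V_j$, $A_j$, and $X_j$ for vectors $v$, $a$, and $x$.

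Frege's apportionment method awards the seats in rounds $t=1,\dots,k$. Let $r_j(t)$ be the number of seats that party $j$ holds after round $t$. The \emph{score} of $j$ in round $t$ is
\[
s_j^t=t\,p_j-r_j(t-1),
\]
and the party with the highest score wins. The scores always add up to $1$.

\begin{example}\label{ex:noshow}
Let three parties have $9$, $32$, and $60$ votes. Frege's method gives the first five seats to parties $3,2,3,3,2$, so the solution for $k=5$ is $(0,2,3)$. If two more supporters of party~$2$ turn out, the seats go to $3,2,3,1,3$, and the solution is $(1,1,3)$. The additional votes have cost party~$2$ a seat.

The quota method has the same defect. In round $t$ it chooses, among the parties with positive score, one that maximizes $v_j/(r_j(t-1)+1)$. For $k=6$ it gives party~$2$ three seats when $v=(41,38,11,11)$, but only two when $v=(41,40,11,11)$.
\end{example}

We retain Frege's scores and change only how the winner is read off from them. Number the parties so that $p_1\le\dots\le p_m$, and define \emph{weights} by
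\begin{equation}\label{eq:weights}
c_1=1,\qquad c_{j+1}=c_j\cdot\frac{P_j+p_j}{P_{j+1}}\quad\text{for }1\le j<m.
\end{equation}
Then $c_1\ge\dots\ge c_m>0$. Parties with equal votes have equal weights, so it does not matter how they are numbered among themselves.

\begin{definition}
In round $t$, the \emph{weighted Frege method} awards the seat to the party $j$ with the highest \emph{weighted score}
\[
\hat s_j^{\,t}=c_j\,s_j^t-\sum_{h>j}(c_j-c_h)\,s_h^t .
\]
Ties go to the party with the least $\kappa(j)$, where $\kappa(j)$ is the position of party $j$ in a fixed order that does not depend on the votes.
\end{definition}

With equal weights, this would be Frege's method. The subtracted term makes a small party wait when the larger parties have high scores.

\begin{example}\label{ex:weighted}
For the votes $(9,34,60)$ of Example~\ref{ex:noshow}, the weights are $1$, $\frac{18}{43}$, and $\frac{18}{43}\cdot\frac{77}{103}$. Table~\ref{tab:example} shows the first five rounds. In round~$4$, party~$1$ has the highest score but not the highest weighted score. Party~$2$ now keeps both of its seats.
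\end{example}

\begin{table}[ht]
\[
\begin{array}{c@{\qquad}rrr@{\qquad}rrr@{\qquad}c}
\toprule
t& s_1^t&s_2^t&s_3^t&\hat s_1^{\,t}&\hat s_2^{\,t}&\hat s_3^{\,t}&\text{winner}\\\midrule
1&9&34&60&-52.0&7.9&\mathbf{18.8}&3\\
2&18&68&17&-33.2&\mathbf{26.7}&5.3&2\\
3&27&-1&77&-25.3&-8.6&\mathbf{24.1}&3\\
4&36&33&34&-6.5&10.2&\mathbf{10.6}&3\\
5&45&67&-9&12.2&\mathbf{29.0}&-2.8&2\\
\bottomrule
\end{array}
\]
\caption{The weighted Frege method in Example~\ref{ex:weighted}. All scores are multiplied by $103$, and the weighted scores are rounded.}\label{tab:example}
\end{table}

\section{Proportionality Guarantees}\label{sec:prop}

\begin{definition}
A method satisfies \emph{quota} if $\lfloor kp_j\rfloor\le a_j\le\lceil kp_j\rceil$ for every problem and every party $j$. It satisfies \emph{house monotonicity} if, for fixed votes, no party loses a seat when $k$ increases.
\end{definition}

Any method that awards seats one at a time is house monotone. The difficulty is to satisfy quota in all later rounds. To see why our method does so, consider the quadratic form
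\[
f(x)=\sum_{j=1}^m c_j\,x_jX_j=\sum_{i\le j}\min(c_i,c_j)\,x_ix_j .
\]
Put $w_j=c_j-c_{j+1}\ge0$ for $j<m$ and $w_m=c_m>0$. Since $2x_jX_j=x_j^2+X_j^2-X_{j-1}^2$,
\begin{equation}\label{eq:squares}
2f(x)=\sum_{j=1}^m\bigl(c_jx_j^2+w_jX_j^2\bigr)=\sum_{h=1}^m w_h\bigl(x_1^2+\dots+x_h^2+X_h^2\bigr).
\end{equation}
We call an integer vector with sum $k$ \emph{optimal} if it minimizes $f$ among all such vectors. Negative entries are allowed in this comparison.

\begin{proposition}\label{prop:ls}
An integer vector $a$ with sum $k$ is optimal if and only if it minimizes $f(a-kp)$ among all such vectors. There is exactly one optimal vector with least $\sum_j\kappa(j)a_j$, and the weighted Frege method returns it.
\end{proposition}

The two objectives in Proposition~\ref{prop:ls} serve different purposes. The function $f(a)$ does not mention the house size, and its minimizers can be built up seat by seat. The function $f(a-kp)$ measures disproportionality. For the \emph{seat excess} $x=a-kp$, the $h$th bracket on the right of~\eqref{eq:squares} is the sum of squared errors obtained by merging all but the $h$ smallest parties into one. It is therefore an objective of the kind that the largest remainder method minimizes. We show that, whenever quota is violated, moving a single seat lowers the sum of these brackets without raising any of them. The weights~\eqref{eq:weights} are chosen so that the two objectives differ only by a constant.

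\begin{theorem}\label{thm:quota}
The weighted Frege method satisfies quota and house monotonicity.
\end{theorem}

\section{Monotonicity Guarantees}\label{sec:mono}

We now compare problems with different votes. In such comparisons an index refers to the same party in both problems, whatever its rank by size.

\subsection{Population paradoxes}

\begin{definition}\label{def:paradox}
Let a method return $a$ for $(v,k)$ and $a'$ for $(v',k')$. This is a \emph{population paradox} between parties $i$ and $l$ if
\[
v_i'\ge v_i\ \text{ and }\ v_l'\le v_l,\qquad\text{but}\qquad a_i'<a_i\ \text{ and }\ a_l'>a_l .
\]
A party $j\notin\{i,l\}$ is \emph{involved} if $v_j'\ne v_j$. The paradox is of \emph{large}, \emph{intermediate}, or \emph{small type} if every involved party $j$ satisfies, respectively,
\[
v_j\ge\max(v_i,v_l),\qquad \min(v_i,v_l)\le v_j\le\max(v_i,v_l),\qquad\text{or}\qquad v_j\le\min(v_i,v_l),
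\]
and also the same condition with $v'$ in place of $v$.
\end{definition}

For methods that depend only on shares, the usual hypothesis $p_i'/p_l'\ge p_i/p_l$ of population monotonicity can be brought into the above form by rescaling $v'$. A paradox without involved parties is of all three types. Every violation of house monotonicity is such a paradox, and so are the two cases in Example~\ref{ex:noshow}. The largest remainder method, the quota method, and Frege's method thus admit paradoxes of every type.

\begin{theorem}\label{thm:large}
For any number of parties, the weighted Frege method admits no population paradox of large type.
\end{theorem}

The proof shows that the order in which two parties receive their seats is unaffected by parties at least as large as both. When one of the two gains votes, this order can only change in its favour. The next proposition shows that neither of the other types can take the place of the large type in Theorem~\ref{thm:large}.

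\begin{proposition}\label{prop:other}
For six parties, every method satisfying quota admits a population paradox of small type and a population paradox of intermediate type, even with $k=k'$.
\end{proposition}

\subsection{Transfers of votes}

Theorem~\ref{thm:large} protects a party that attracts new voters. It does not suffice when voters come over from another party, since that party may be small. This situation calls for a separate axiom.

\begin{definition}
A method satisfies \emph{transfer monotonicity} if the following holds for any two problems with the same house size, with shares $p$ and $p'$ and solutions $a$ and $a'$. If $p_j'\le p_j$ for all parties $j\ne g$, then $a_g'\ge a_g$.
\end{definition}

\begin{theorem}\label{thm:transfer}
The weighted Frege method satisfies transfer monotonicity.
\end{theorem}

Suppose that some, but not all, supporters of party $g$ abstain or vote for other parties, in any combination. Then no other party's share falls, so by Theorem~\ref{thm:transfer} party $g$ gains no seat. In this sense the method cannot be manipulated by voters who care only about the number of seats of their own party.

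\section{Bias}\label{sec:bias}

\citet{hll} measure bias by the probability that the smallest party needs fewer votes per seat than the largest. With five parties and $100$ seats, their simulations give $12.7\%$ for the quota method and $54.5\%$ for Frege's method. Another common measure is the expected seat excess of a party in a large house \citep{janson,pukelsheim}. Both are governed by the following symmetry.

\begin{definition}
A method that depends only on shares is \emph{asymptotically unbiased} if the following holds whenever $p$ is random and has a density on the simplex. As $k\to\infty$, the pair $(p,\,a-kp)$ converges in distribution to a pair $(p,\xi)$ that has the same distribution as $(p,-\xi)$.
\end{definition}

\begin{theorem}\label{thm:bias}
The weighted Frege method is asymptotically unbiased. Moreover:
\begin{enumerate}
\item[(i)] If $p$ has a density and $k\to\infty$, then for every $j$ the expected seat excess of the $j$th smallest party tends to $0$. The probability that the smallest party needs fewer votes per seat than the largest tends to $\frac12$.
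\item[(ii)] If $p$ is fixed and $p_1,\dots,p_m$ are linearly independent over $\mathbb Q$, then every party's seat excess, averaged over the house sizes $1,\dots,K$, tends to $0$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:overview} summarizes our findings. The largest remainder and Sainte-Lagu\"e methods, with a fixed tie-breaking order, are transfer monotone because they rank a party's claims by numbers that depend only on its own share and increase with it. Their lack of asymptotic bias is classical \citep{janson,pukelsheim}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
& quota & house & no paradox & transfer & bias\\
& & monot. & of large type & monot. & \\\midrule
Largest remainder & $+$ & $-$ & $-$ & $+$ & none in the limit\\
Sainte-Lagu\"e & $-$ & $+$ & $+$ & $+$ & none in the limit\\
Quota method & $+$ & $+$ & $-$ & $-$ & $12.7\%$\\
Frege's method & $-$ & $+$ & $-$ & $-$ & $54.5\%$\\
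Weighted Frege method & $+$ & $+$ & $+$ & $+$ & none in the limit\\
\bottomrule
\end{tabular}
\caption{Properties of five methods for an arbitrary number of parties. The two percentages are simulation results of \citet{hll} for $100$ seats, where $50\%$ means no bias.}\label{tab:overview}
\end{table}

\section{Conclusions and Discussion}\label{sec:disc}

Quota forces population paradoxes of small and of intermediate type, but not of large type. A single explicit method satisfies quota, avoids the large type, is transfer monotone, and has no asymptotic bias.

\subsection*{Elections over time}
In Frege's original setting, the rounds are successive elections in one constituency. For a fixed electorate, the weighted Frege method satisfies both the variable upper quota and the variable lower quota of \citet{hll}. A candidate who permanently wins over additional voters from the outset has, at every time, been elected at least as often as he would have been otherwise. We make no claim about electorates that change between rounds. There, no rule without knowledge of future votes satisfies both quotas for four or more candidates \citep{tijdeman,cjo}.

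\subsection*{Outlook and research directions}
Theorem~\ref{thm:bias} is a statement about large houses, and we have not bounded the bias for a given house size. It is natural to ask for a lottery that is exactly proportional in expectation, like that of \citet{gpp}, and whose realizations all have the properties in Theorems~\ref{thm:quota}--\ref{thm:transfer}. We also leave open whether these properties can be combined with a guaranteed minimum number of seats.

\appendix

\section{Proofs of Section~\ref{sec:prop}}

Let $H=\{x\in\mathbb R^m:X_m=0\}$ and $\Lambda=H\cap\mathbb Z^m$. The first lemma finds a party to which an over-represented party can pass a seat.

\begin{lemma}\label{lem:partner}
Let $x\in H$ and $x_i\ge1$. There is an index $l$ with $x_l<0$ such that either
\begin{enumerate}
\item[(a)] $l>i$ and $X_h>0$ for all $i\le h<l$, or
\item[(b)] $l<i$ and $X_h\le-1$ for all $l\le h<i$.
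\end{enumerate}
\end{lemma}

\begin{proof}
If $X_i>0$, let $l$ be the least index above $i$ with $X_l\le0$, which exists as $X_m=0$. Otherwise $X_{i-1}\le-1$, and we let $l$ be the least index such that $X_h\le-1$ for all $l\le h<i$. Then $l\ge1$, as $X_0=0$. In both cases $x_l=X_l-X_{l-1}<0$.
\end{proof}

\begin{lemma}\label{lem:cube}
If $x\in H$ minimizes $f$ on $x+\Lambda$, then $|x_i|<1$ for all $i$.
\end{lemma}

\begin{proof}
As $f(-x)=f(x)$, it suffices to exclude $x_i\ge1$. Suppose $x_i\ge1$, choose $l$ by Lemma~\ref{lem:partner}, and replace $x$ by $x-e_i+e_l$. The expression $x_1^2+\dots+x_h^2+X_h^2$ changes by
\[
\begin{cases}
0&\text{if }h<\min(i,l),\\
2(1-x_i-X_h)&\text{if }i\le h<l,\\
2(1+x_l+X_h)&\text{if }l\le h<i,\\
2(1-x_i+x_l)&\text{if }h\ge\max(i,l).
\end{cases}
\]
The change is negative in each of the last three cases. Since all $w_h\ge0$ and $w_m>0$, equation~\eqref{eq:squares} shows that $f$ decreases, a contradiction.
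\end{proof}

Next we arrange all seats in one list. The construction works for \emph{any} weights $c_1\ge\dots\ge c_m>0$, which will be needed later. Let $(j,n)$ denote the $n$th seat of party $j$. Every seat carries a positive \emph{price}, and its \emph{key} is the pair formed by its price and $\kappa(j)$. Pairs are added componentwise and compared lexicographically. Let $L_0$ be empty, and obtain $L_h$ from $L_{h-1}$ in two steps.
\begin{enumerate}
\item Give each seat $(h,n)$, $n\ge1$, the price $c_h(n-\frac12)$, and merge these seats into $L_{h-1}$ in increasing order of keys.
\item For every $N$, add $w_h(N-\frac12)$ to the price of the $N$th entry.
\end{enumerate}
Seats of different parties have different keys, and the second step preserves the order because $w_h\ge0$. By induction, the keys in $L_h$ are strictly increasing and the prices tend to infinity. So every merge is well defined.

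\begin{lemma}\label{lem:lists}
Among all vectors $(a_1,\dots,a_h)$ of non-negative integers with sum $N$, the pair
\[
\Bigl(\tfrac12\sum_{j\le h}\bigl(c_ja_j^2+w_jA_j^2\bigr),\ \sum_{j\le h}\kappa(j)a_j\Bigr)
\]
is minimized only by the seat counts of the first $N$ entries of $L_h$. The minimum is the sum of their keys.
\end{lemma}

\begin{proof}
We use induction on $h$ and the identity $\sum_{n\le N}(n-\frac12)=N^2/2$, which settles the case $h=1$. For $h>1$, fix $A_{h-1}=M$. By the induction hypothesis, the least value of the pair is the sum of three terms: the first $M$ keys of $L_{h-1}$, the first $N-M$ keys given to party $h$ in step~1, and $(w_hN^2/2,0)$. It is attained only by the corresponding seat counts. The last term does not depend on $M$. The two sequences of keys are increasing and have no common member, so the unique best $M$ selects the first $N$ entries of the merged list. Step~2 adds $w_hN^2/2$ to their total price.
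\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls} and Theorem~\ref{thm:quota}]
The partial derivatives of $f$ are $\partial_jf(x)=c_j(X_j+x_j)+\sum_{h>j}c_hx_h$. By~\eqref{eq:weights},
\[
\partial_jf(p)-\partial_{j+1}f(p)=c_j(P_j+p_j)-c_{j+1}P_{j+1}=0 .
\]
So all $\partial_jf(p)$ have a common value $\gamma$, and $f(kp+x)=k^2f(p)+f(x)$ for $x\in H$. This proves the first statement of the proposition.

Optimal vectors exist because $f$ is positive definite by~\eqref{eq:squares}. By Lemma~\ref{lem:cube}, every optimal vector satisfies
\begin{equation}\label{eq:strict}
|a_j-kp_j|<1\quad\text{for all }j .
\end{equation}
It therefore satisfies quota and is non-negative. By Lemma~\ref{lem:lists} with $h=m$, there is exactly one optimal vector $a(k)$ with least $\sum_j\kappa(j)a_j$, and it counts the first $k$ entries of $L_m$.

In particular $a(t)=a(t-1)+e_j$ for some $j$. This $j$ must minimize $f(a(t-1)+e_j)$, with ties going to the least $\kappa(j)$. For any vector $a$,
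\begin{equation}\label{eq:marginal}
f(a+e_j)-f(a)=\partial_jf(a)+c_j=c_j(A_j+a_j+1)+\sum_{h>j}c_ha_h .
\end{equation}
Assume inductively that the method holds $a(t-1)$ after round $t-1$. Then $a(t-1)=tp-s^t$. Since the scores add up to $1$, we have $\partial_jf(s^t)=c_j+\hat s_j^{\,t}$. Hence~\eqref{eq:marginal} equals $t\gamma-\hat s_j^{\,t}$ for $a=a(t-1)$, and the method holds $a(t)$ after round $t$. This proves the proposition. Quota follows from~\eqref{eq:strict}, and house monotonicity holds by construction.
\end{proof}

\section{Proofs of Section~\ref{sec:mono}}

We say that a seat \emph{precedes} another if it comes earlier in $L_m$. Multiplying all weights by a positive constant does not change this order.

\begin{lemma}\label{lem:order}
Let $i\ne l$ and let $(i,n)$ precede $(l,n')$. This remains true after each of the following operations:
\begin{enumerate}
\item[(a)] changing the votes of other parties that have at least $\max(v_i,v_l)$ votes both before and after the change;
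\item[(b)] increasing $v_i$;
\item[(c)] decreasing $v_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the unchanged parties with at most $\max(v_i,v_l)$ votes, which include $i$ and $l$. They can be given the same numbers $1,\dots,h$ before and after the change. The order of their seats in $L_m$ is their order in $L_h$. It depends only on $c_1,\dots,c_h$ and $\kappa$, and by~\eqref{eq:weights} these weights depend only on $v_1,\dots,v_h$.

(b) We show that, for every party, the number of its seats that precede $(i,n)$ does not increase. Split the increase at the points where $v_i$ equals another vote count, and renumber the equal parties there. This affects neither $f$ nor $\kappa$, and hence not the order of the seats. We may thus assume that one numbering is valid before and after the increase. Consider the ratios
\[
\rho_h=\frac{c_{h+1}}{c_h}=\frac{V_h+v_h}{V_h+v_{h+1}}\le1 .
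\]
Increasing $v_i$ leaves $\rho_h$ unchanged for $h<i-1$, and lowers $\rho_{i-1}$ if $i>1$. For $h\ge i$ the numerator grows by at least as much as the denominator, so $\rho_h$ does not fall. We change the ratios one at a time. All intermediate weights are positive and non-increasing, so the lists remain defined.

Suppose that $(i,n)$ has position $N$ and price $y$ in $L_h$, where $i\le h<m$. The number $q$ of seats of party $h+1$ that precede it is a non-decreasing function of $y$. In $L_{h+1}$ it has position $N+q$ and price $y+w_{h+1}(N+q-\frac12)$. Induction yields:
\begin{quote}
$(*)$ If $c_{h+1},\dots,c_m$ are fixed, then for each party $j>h$ the number of its seats preceding $(i,n)$ is a non-decreasing function of $N$ and $y$.
\end{quote}

Raising $\rho_h$ for some $h\ge i$ amounts to multiplying $c_1,\dots,c_h$ by a factor $\mu\le1$. Up to and including step~1 in the construction of $L_h$, all prices are multiplied by $\mu$, so the order of $L_h$ is unchanged. Since $w_h$ does not increase, neither does the price of $(i,n)$ in $L_h$. The claim thus holds for the parties $1,\dots,h$, and by $(*)$ for the others.

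Lowering $\rho_{i-1}$ amounts to multiplying $c_1,\dots,c_{i-1}$ by a factor $\mu\ge1$. In the same way, the order of $L_{i-1}$ is unchanged and its prices do not fall. The initial segment of $L_{i-1}$ that precedes $(i,n)$ therefore does not grow, which proves the claim for the parties below $i$. It also follows that neither the position nor the price of $(i,n)$ in $L_i$ increases, and $(*)$ covers the parties above $i$.

(c) If $(l,n')$ preceded $(i,n)$ after the decrease, then by (b) it would still do so once $v_l$ is restored.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Suppose there is a paradox of large type between $i$ and $l$, with notation as in Definition~\ref{def:paradox}. Since solutions are initial segments of $L_m$, the seat $(i,a_i)$ precedes $(l,a_l+1)$ under $v$ and follows it under $v'$.

We pass from $v$ to $v'$ as follows. First give every involved party $j$ the vote count $\max(v_j,v_j')$. Then raise $v_i$ to $v_i'$ and lower $v_l$ to $v_l'$. Finally give every involved party $j$ the vote count $v_j'$. As the paradox is of large type, the first and last operations are covered by Lemma~\ref{lem:order}(a). The other two are covered by parts (b) and (c). So the order of the two seats is preserved, a contradiction.
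\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
Let $v=(300,12,12,12,12,12)$ and $k=12$. By quota, the first party has $10$ seats, and exactly two of the others have one seat each. Reduce the vote counts of the three parties without a seat to $1$. The first party is now entitled to $3600/327>11$ seats. It gains a seat, and one of the two unchanged small parties loses its seat. This paradox is of small type.

Next let $v=(10,1,1,1,1,1)$ and $k=9$. The first party has $6$ seats, and exactly three of the others have one seat each. Raise the vote counts of these three to $2$. By quota, the first party now has $5$ seats and these three have one each. The remaining seat goes to an unchanged party that had none. This paradox is of intermediate type.
\end{proof}

For Theorem~\ref{thm:transfer} we move the shares continuously and examine the ties that occur on the way. The next lemma reduces such ties to the movement of a single seat.

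\begin{lemma}\label{lem:exchange}
Let $a$ and $a'$ be optimal for the same problem, with $a_i>a_i'$. There is an $l$ with $a_l<a_l'$ such that $a-e_i+e_l$ and $a'+e_i-e_l$ are optimal.
\end{lemma}

\begin{proof}
Choose $l$ by applying Lemma~\ref{lem:partner} to $a-a'$. By~\eqref{eq:squares}, $f$ is a non-negative combination of squares of coordinates and partial sums. For each coordinate or partial sum affected by the exchange, its values at $a$ and $a'$ are distinct integers, of which the larger falls by one and the smaller rises by one. The sum of the two squares does not increase. Hence $f(a-e_i+e_l)+f(a'+e_i-e_l)\le f(a)+f(a')$.
\end{proof}

The main step is to show that, when two parties are tied for a seat, a vote for one of them helps it more than a vote for anybody else.

\begin{lemma}\label{lem:tie}
Let $b<l$, and let $a$ be a vector of non-negative integers such that $a+e_b$ and $a+e_l$ are both optimal for the shares $p$. Keeping the numbering fixed, regard $\Delta=f(a+e_b)-f(a+e_l)$ as a function of $p_1,\dots,p_m$ by means of~\eqref{eq:weights}, and let $B_j=-\partial\Delta/\partial p_j$ at $p$.
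\begin{enumerate}
\item[(a)] $B_j<B_b$ for all $j\ne b$.
\item[(b)] If $a_j\ge1$ for all $b<j<l$, then $B_j>B_l$ for all $j\ne l$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\le j<l$ define
\[
T_j=c_b(A_b+a_b+1)+\sum_{b<h\le j}c_ha_h,\qquad
\tau_j=\frac{T_j}{c_j(P_j+p_j)}=\frac{T_j}{c_{j+1}P_{j+1}}>0 .
\]
Then
\begin{equation}\label{eq:tau}
\tau_b(P_b+p_b)=A_b+a_b+1,\qquad \tau_j(P_j+p_j)=\tau_{j-1}P_j+a_j\quad(b<j<l).
\end{equation}
By~\eqref{eq:marginal}, for $b<j\le l$,
\begin{equation}\label{eq:difference}
f(a+e_b)-f(a+e_j)=T_{j-1}-c_j(A_j+1)=c_j\,(\tau_{j-1}P_j-A_j-1).
\end{equation}

\emph{Step 1: the derivatives.} Put $U_j=\tau_jP_{j+1}$ for $b\le j<l$, and $U_{b-1}=0$. Differentiating~\eqref{eq:tau} gives $(P_j+p_j)\,d\tau_j+\tau_j(dP_j+dp_j)=dU_{j-1}$ for $b\le j<l$. With~\eqref{eq:weights} this becomes
\[
c_{j+1}\,dU_j=c_j\,dU_{j-1}-\tau_j\bigl(w_j\,dP_j+c_j\,dp_j-c_{j+1}\,dp_{j+1}\bigr).
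\]
Since $\Delta=c_l(U_{l-1}-A_l-1)$ vanishes at $p$, we have $d\Delta=c_l\,dU_{l-1}$ there. Summing over $b\le j<l$, and setting $\tau_h=0$ for $h<b$ and for $h\ge l$, we obtain
\begin{equation}\label{eq:B}
B_j=\sum_{h\ge j}w_h\tau_h+c_j(\tau_j-\tau_{j-1})\qquad(1\le j\le m).
\end{equation}
Let $W=\sum_hw_h\tau_h\ge0$. Then $B_b=W+c_b\tau_b>W$ and $B_l=-c_l\tau_{l-1}<0$, while $B_j=W$ for $j<b$ and $B_j=0$ for $j>l$. Only the indices $b<j<l$ remain to be treated.

\emph{Step 2: consequences of optimality.} Define
\[
\sigma_j=\tau_jP_j-A_j\quad(b\le j<l),\qquad \theta_j=\tau_{j-1}P_j-A_j\quad(b<j<l).
\]
As $a+e_b$ is optimal, \eqref{eq:difference} gives $\theta_j\le1$. Now apply~\eqref{eq:difference} to $\tilde a=a+e_l-e_j$, which has the same $T_{j-1}$ and has $\tilde A_j=A_j-1$. As $\tilde a+e_j=a+e_l$ is optimal, we get $\theta_j\ge0$.

The terms $c_ja_jA_j$ of $f$ with $j>b$ depend on the first $b$ coordinates only through their sum. Hence the first $b$ coordinates of an optimal vector are optimal for the problem that consists of the first $b$ parties alone, whose weights are $c_1,\dots,c_b$. Applying~\eqref{eq:strict} to these coordinates of $a+e_l$ and of $a+e_b$ gives
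\[
a_b+1>A_b\,\frac{p_b}{P_b}\qquad\text{and}\qquad a_b<(A_b+1)\,\frac{p_b}{P_b}.
\]
(Both inequalities are trivial if $b=1$ or $A_b=0$.) By~\eqref{eq:tau} we have $\sigma_b=((a_b+1)P_b-A_bp_b)/(P_b+p_b)$, and so $0<\sigma_b<1$.

For $b<j<l$ the definitions give $a_j-\tau_{j-1}p_j=\sigma_{j-1}-\theta_j$. With~\eqref{eq:tau} it follows that
\begin{equation}\label{eq:steps}
\tau_j-\tau_{j-1}=\frac{\sigma_{j-1}-\theta_j}{P_j+p_j},\qquad
\sigma_j=\theta_j+P_j(\tau_j-\tau_{j-1})=\frac{P_j\sigma_{j-1}+p_j\theta_j}{P_j+p_j}.
\end{equation}
By induction, $0<\sigma_j<1$ for all $b\le j<l$.

\emph{Step 3: proof of (a).} For $b<j<l$, equations~\eqref{eq:B}, \eqref{eq:tau}, and~\eqref{eq:steps} yield
\[
B_b-B_j\ge c_b\tau_b-c_j(\tau_j-\tau_{j-1})>\frac{c_b}{P_b+p_b}-\frac{c_j}{P_j+p_j}\ge0 .
\]

\emph{Step 4: proof of (b).} Let $\varphi_j=\tau_j-(1-\sigma_j)/p_j$ for $b\le j<l$. For $b<j<l$, equation~\eqref{eq:steps} gives $\sigma_j-\sigma_{j-1}=-p_j(\tau_j-\tau_{j-1})$, and therefore
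\[
\varphi_j=\tau_{j-1}-\frac{1-\sigma_{j-1}}{p_j}=\frac{a_j-1+\theta_j}{p_j}.
\]
As $p_j\ge p_{j-1}$, the middle expression shows that $\varphi_j\ge\varphi_{j-1}$. Using $a_j\ge1$ and~\eqref{eq:steps}, we conclude that for $b<j\le h<l$,
\[
\tau_h>\varphi_h\ge\varphi_j\ge\frac{\theta_j}{p_j}\ge\tau_{j-1}-\tau_j .
\]
Since $w_j+\dots+w_{l-1}+c_l=c_j$, this implies
\[
B_j-B_l=\sum_{h=j}^{l-1}w_h\tau_h+c_l\tau_{l-1}-c_j(\tau_{j-1}-\tau_j)>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We may assume that $\delta=p'-p\ne0$. Then $\delta_j\le0$ for $j\ne g$, and $\delta_g=-\sum_{j\ne g}\delta_j>0$. For $\lambda\in[0,1]$, let $f_\lambda$ be the objective and $a^\lambda$ the solution for the shares $p+\lambda\delta$. We claim that every $\lambda_0\in[0,1]$ has a neighbourhood in which
\[
a_g^\lambda\ge a_g^{\lambda_0}\ \text{ for }\lambda>\lambda_0
\qquad\text{and}\qquad
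a_g^\lambda\le a_g^{\lambda_0}\ \text{ for }\lambda<\lambda_0 .
\]
This suffices. Indeed, the supremum of $\{\lambda:a_g^\lambda\ge a_g^0\}$ belongs to this set by the second inequality, and it equals $1$ by the first.

Fix $\lambda_0$ and one side of it. On a short closed interval from $\lambda_0$ to this side, a single numbering of the parties is valid, and $f_\lambda$ is differentiable in $\lambda$. There are only finitely many non-negative integer vectors with sum $k$. So we can shorten the interval until two conditions hold. First, every vector that is optimal at some $\lambda$ in the interval is optimal at $\lambda_0$. Second, if the difference of $f_\lambda$ at two of these vectors vanishes at $\lambda_0$ with negative derivative, then it has the sign of $\lambda_0-\lambda$ throughout the interval.

Suppose that the claim fails at some $\lambda$ in the interval. Apply Lemma~\ref{lem:exchange} at $\lambda_0$ to the optimal vectors $a^\lambda$ and $a^{\lambda_0}$ and the index $g$. We obtain a party $q\ne g$ and a non-negative integer vector $a$ with the following properties:
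\begin{enumerate}
\item[(1)] both $a+e_g$ and $a+e_q$ are optimal at $\lambda_0$;
\item[(2)] $a+e_q$ is optimal at $\lambda$ if $\lambda>\lambda_0$, and $a+e_g$ is optimal at $\lambda$ if $\lambda<\lambda_0$.
\end{enumerate}
Here $a=a^\lambda-e_q$ in the first case and $a=a^\lambda-e_g$ in the second.

If $q<g$ and $a_j=0$ for some $q<j<g$, take the largest such $j$. As the weights are non-increasing, \eqref{eq:marginal} gives
\[
f(a+e_q)-f(a+e_j)\ge c_j(a_q-a_j)\ge0
\]
at every point of the interval. So we may replace $q$ by $j$ without losing (1) or (2). Afterwards $a_j\ge1$ for all $q<j<g$.

Now apply Lemma~\ref{lem:tie} at $\lambda_0$ with $\{b,l\}=\{g,q\}$. The derivative of $f_\lambda(a+e_g)-f_\lambda(a+e_q)$ at $\lambda_0$ is
\[
\sum_{j\ne g}(B_g-B_j)\,\delta_j\quad\text{if }g<q,\qquad\qquad
\sum_{j\ne g}(B_j-B_g)\,\delta_j\quad\text{if }g>q .
\]
It is negative, by part (a) in the first case and by part (b) in the second. Hence $a+e_g$ is strictly better than $a+e_q$ if $\lambda>\lambda_0$, and strictly worse if $\lambda<\lambda_0$. This contradicts~(2).
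\end{proof}

\section{Proofs of Section~\ref{sec:bias}}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
In this proof the coordinates are indexed by the parties in a fixed order, and we write $f_p$ for the objective. The weights are continuous functions of the sorted shares, and equal shares have equal weights. So $f_p$ depends continuously on the positive vector $p$.

Let $\mathbb T=\mathbb R^{m-1}/\mathbb Z^{m-1}$, and let $\pi\colon H\to\mathbb T$ take the first $m-1$ coordinates modulo~$1$. The fibres of $\pi$ are the cosets of $\Lambda$. For $u\in\mathbb T$, let $\xi(p,u)$ minimize $f_p$ on $\pi^{-1}(u)$, with ties broken first by least $\sum_j\kappa(j)x_j$ and then lexicographically. This is a measurable function, and it is bounded by Lemma~\ref{lem:cube}. By Proposition~\ref{prop:ls}, the seat excess for house size $k$ is
\[
\xi(p,u_k),\qquad\text{where }u_k=-k\,(p_1,\dots,p_{m-1})\bmod 1 .
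\]

For fixed $p$, the minimizer of $f_p$ on $\pi^{-1}(u)$ is unique for almost every $u$. Indeed, $f_p$ is positive definite, so for each non-zero $z\in\Lambda$ the equation $f_p(x)=f_p(x+z)$ defines a hyperplane in $H$. Wherever the minimizer is unique, we have $\xi(p,-u)=-\xi(p,u)$, because $f_p$ is even. The function $\xi$ is also continuous at such a point. For if $(p^n,u^n)\to(p,u)$, then every limit point $x$ of the bounded sequence $\xi(p^n,u^n)$ lies in $\pi^{-1}(u)$ and satisfies $f_p(x)\le f_p(x+z)$ for all $z\in\Lambda$.

Let $p$ have a density. For every bounded continuous function $\psi$ and every non-zero $z\in\mathbb Z^{m-1}$, the Riemann--Lebesgue lemma shows that the expectation of $\psi(p)\chi_z(u_k)$ tends to $0$, where $\chi_z$ is the character of $\mathbb T$ with frequency $z$. Hence $(p,u_k)$ converges in distribution to $(p,Y)$, where $Y$ is uniform on $\mathbb T$ and independent of $p$. By the continuous mapping theorem, $(p,\xi(p,u_k))$ converges in distribution to $(p,\xi)$ with $\xi=\xi(p,Y)$. Since $-Y$ is also uniform and independent of $p$, the pair $(p,-\xi)$ has the same distribution. Thus the method is asymptotically unbiased.

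(i) The shares are almost surely distinct. The seat excess of the $j$th smallest party is therefore a bounded and almost surely continuous function of $(p,x)$, where $x=a-kp$. It is odd in $x$, so its expectation tends to $0$. The smallest party $i$ needs fewer votes per seat than the largest party $l$ if and only if $x_i/p_i>x_l/p_l$. Given $p$, equality holds on a hyperplane of $H$, whose image under $\pi$ is a null set. So equality has probability $0$ in the limit, and by symmetry the strict inequality has limiting probability $\frac12$.

(ii) Under the assumption, $1,p_1,\dots,p_{m-1}$ are linearly independent over $\mathbb Q$, so the sequence $(u_k)$ is equidistributed in $\mathbb T$ by Weyl's theorem. The function $\xi(p,\cdot)$ is bounded and almost everywhere continuous. Its averages along $(u_k)$ therefore converge to its integral, which is $0$ because the function is odd almost everywhere.
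\end{proof}

\end{document}
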